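# On the Optimal Learning Curves of Revenue Maximization with Any Number of Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of a revenue-maximizing algorithm is its expected revenue gap under a fixed valuation distribution, as a function of the sample size $n$. Hanneke, Kalavasis, Moran and Velegkas (2026) studied these curves for one buyer. When an optimal price exists, they showed that every rate slower than $n^{-1/2}$ is achievable and that no fixed faster rate is. They obtained the sharp rate $o(n^{-1/2})$ only for bounded values, and left several buyers open.

We prove that a single algorithm has revenue gap $o(n^{-1/2})$ whenever an optimal price exists, and that this is optimal already for regular distributions. The upper bound is a special case of a theorem for any number of independent buyers under any downward-closed constraint. If the revenue of some optimal auction has a finite $s$-th moment, $1<s\le 2$, then the rate $o(n^{-(1-1/s)})$ is achievable. This is optimal for every such $s$, already for two identically distributed buyers and one item. With two buyers, the mere existence of an optimal auction guarantees no rate at all. Finally, we show that the near-exponential rate known for one buyer with discrete values cannot be made exponential.

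## 1 Introduction

A seller who designs an auction from past bids usually faces one market and collects more data about it over time. The relevant question for such a seller is how fast the lost revenue decays in that market. The sample complexity theory started by Cole and Roughgarden (2014) lets the distribution change with the sample size, and for this reason it needs assumptions such as boundedness or regularity.

Hanneke, Kalavasis, Moran and Velegkas (2026), henceforth HKMV, developed the fixed-distribution theory for one buyer. Their central theorem (their Result III) concerns the distributions whose optimal revenue is attained by a finite price. For each $R(n)\in\omega(n^{-1/2})$ it gives an algorithm, depending on $R$, that learns this class at rate $R$. It also shows that no $R(n)\in o(n^{-1/2})$ is achievable. The theorem does not decide whether $n^{-1/2}$ itself can be reached, and it does not cover competing buyers. We settle both points.

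### 1.1 Learning Curves

There are $k\ge1$ buyers with values $v\sim D=D_1\times\dots\times D_k$ on $\mathbb R_+^k$. The feasible sets of winners form a downward-closed family $\mathcal F\subseteq 2^{[k]}$ that contains all singletons. With one item, $\mathcal F$ consists of the sets of size at most one.

An *offer* is a set $I$ of the form $[p,\infty)$, $(p,\infty)$ or $\emptyset$. Its price is $p(I)=p$, with $p(\emptyset)=0$. An *auction* $A$ is a deterministic truthful mechanism, written in the usual threshold form (Myerson, 1981). Buyer $i$ receives an offer $I_i(v_{-i})$, wins if $v_i\in I_i(v_{-i})$, and pays
$$\mathrm{pay}_i(v)=p(I_i(v_{-i}))\,\mathbf 1\{v_i\in I_i(v_{-i})\}.$$
The winning regions are Borel, and the set of winners always belongs to $\mathcal F$. We write
$$\mathrm{rev}(A)=\sum_i\mathbb E_{v\sim D}[\mathrm{pay}_i],\qquad \mathrm{opt}=\sup_A\mathrm{rev}(A),\qquad \mathrm{gap}(A)=\mathrm{opt}-\mathrm{rev}(A).$$

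A learning algorithm, which may be randomized, maps $n$ independent draws from $D$ to an auction $\hat A_n$. Its *learning curve* is $\epsilon_n(D)=\mathbb E[\mathrm{gap}(\hat A_n)]$. For $k=1$, closing an open offer never lowers the revenue. So this is the posted-price model of HKMV, with $\mathrm{rev}(p)=p\,D([p,\infty))$.

For $s>1$ let $\Phi(A)=\sum_i\mathbb E_{v\sim D}[\mathrm{pay}_i^s]$.

**Definition (The class $\mathbb D_s$).** A product distribution belongs to $\mathbb D_s$ if there is $B<\infty$ such that
$$\mathrm{opt}=\sup\{\mathrm{rev}(A):\Phi(A)\le B\}.\tag{1}$$

The learner does not know $B$. Condition (1) implies $\mathrm{opt}<\infty$. It holds if the revenue of some optimal auction has a finite $s$-th moment, and also if the values do. For one buyer it holds for every $s$ as soon as an optimal price exists, even when the value has infinite mean.

### 1.2 Main Results

A class has *optimal rate* $o(R)$ if one algorithm has $\epsilon_n(D)=o(R(n))$ for every $D$ in the class, while no fixed rate in $o(R)$ is achievable (see Section 3).

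**Result I.** The first result closes the gap in the theorem of HKMV and strengthens both of its halves.

**Theorem 1 (One Buyer).** *The distributions whose optimal revenue is attained by a finite price are universally learnable at an optimal $o(n^{-1/2})$ rate. More precisely:*

1. *There is an algorithm with $\epsilon_n(D)=o(n^{-1/2})$ for every such $D$. For an absolute constant $C$, its price $\hat p_n$ also satisfies*
$$\mathbb E[\mathrm{rev}(\hat p_n)]\ge \mathrm{rev}(p)-\frac{C+p\cdot\mathrm{rev}(p)}{\sqrt n}$$
*for every distribution on $\mathbb R_+$, every price $p$ and every $n$.*
2. *For every algorithm and every rate $R(n)\in o(n^{-1/2})$, there is a regular distribution $D$ with an optimal price such that $\epsilon_n(D)\ge R(n)$ infinitely often.*

The algorithm posts a maximizer of $(p-p^2/\sqrt n)\,\hat D([p,\infty))$, where $\hat D$ is the empirical distribution. Regular means that the virtual value $v-(1-F(v))/f(v)$ is non-decreasing. HKMV asked for the optimal rate under regularity, and Theorem 1 determines it when an optimal price exists.

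**Result II.** Our main theorem extends the upper bound to any number of buyers.

**Theorem 2 (Any Number of Buyers).** *For every $k$, every $\mathcal F$ and every $s\in(1,2]$, there is an algorithm with*
$$\epsilon_n(D)=o\big(n^{-(1-1/s)}\big)\qquad\text{for all }D\in\mathbb D_s.$$
*In particular, one algorithm has $\epsilon_n(D)=o(n^{-1/2})$ whenever the revenue of some optimal auction has finite variance.*

**Result III.** One might expect the existence of an optimal auction to suffice, as it does for one buyer. It does not, and every exponent in Theorem 2 is optimal.

**Theorem 3 (Lower Bound for Several Buyers).** *Consider one item and $k\ge2$ buyers, and let $s\ge1$. For every algorithm and every rate $R(n)\in o(n^{-(1-1/s)})$, there is a distribution $P$ on $\mathbb N$ with finite $s$-th moment such that $P^k$ has an optimal auction and $\epsilon_n(P^k)\ge R(n)$ infinitely often.*

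The case $s=1$ says that the distributions with an optimal auction require arbitrarily slow rates. For $s\ge2$ we have $\mathbb D_s\subseteq\mathbb D_2$, and Theorem 1(2) applies after adding buyers of value zero. So the optimal rate stays at $o(n^{-1/2})$ for all $s\ge2$.

**Result IV.** For one buyer with an optimal price and a closed and discrete support, HKMV achieve the rate $e^{-g(n)}$ for every $g(n)\in o(n)$. Their lower bound does not exclude $e^{-n}$. The next theorem does.

**Theorem 4 (Discrete Support).** *There is a distribution $D$ on $\mathbb N$ with optimal price $1$ and the following property. Every algorithm whose learning curve tends to zero on all distributions on $\mathbb N$ with an optimal price has $\epsilon_n(D)\ge e^{-o(n)}$. Hence this class is not universally learnable at rate $e^{-n}$.*

**Summary of the Results.**

| Setting | HKMV | This paper |
|---|---|---|
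| One buyer, optimal price exists | $\omega(n^{-1/2})$ upper bound, $o(n^{-1/2})$ lower bound | optimal $o(n^{-1/2})$ |
| The same, regular | $\omega(n^{-1/2})$ upper bound | optimal $o(n^{-1/2})$ |
| The same, closed and discrete support | $e^{-o(n)}$ upper bound | $e^{-n}$ is impossible |
| $k\ge2$, one item, $\mathbb D_s$ | open | optimal $o(n^{-\min\{1-1/s,\,1/2\}})$ |
| $k\ge2$, one item, optimal auction exists | open | arbitrarily slow |

**Comparison with PAC Results.** Each $\mathbb D_s$ contains all finitely supported product distributions, so it admits no uniform rate (Cole and Roughgarden, 2014). For bounded values and fixed $k$, the uniform rate is $n^{-1/2}$ up to logarithmic factors (Guo, Huang and Zhang, 2019). Theorem 2 shows that every individual curve can be made to decay strictly faster than $n^{-1/2}$, and that finite variance is enough for this.

### 1.3 Technical Overview

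**Lower Bound Constructions.** Theorems 1(2) and 3 are proved in stages. Each stage makes one of two small changes that the learner cannot tell apart, and keeps later changes too small to matter. This follows the idea of HKMV of iterating a two-point gadget.

The gadget for several buyers uses ties. When all buyers have the same value, one of them loses. An optimal auction must offer that buyer the *next* point of the support, which may be too rare to appear in the sample.

**Algorithmic Construction and Analysis.** HKMV cap the price at a slowly growing level, and the cap multiplies their error. We instead count a payment $p$ as $p-\lambda p^s$, where $\lambda=n^{-(1-1/s)}$ is the target rate, and run Myerson's construction on the resulting empirical curves. The analysis has three parts.

1. The offer made to a buyer solves a one-buyer problem with a cost that is independent of her samples. Its solution lies near one of three deterministic scales. This bounds the sampling error without a logarithmic factor and gives the rate $O(\lambda)$.
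2. Up to a small multiple of $\lambda$, the sample matters only through its counts in a fixed finite partition. The learner thus nearly maximizes the true revenue plus $\lambda$ times a perturbation from a finite-dimensional family.
3. The gap of such a maximizer is bounded by a second difference of the optimal value in $\lambda$, which is $o(\lambda)$.

### 1.4 Takeaways and Open Questions

For one buyer, attainment of the optimum makes the optimal payment bounded. With competition it does not, and the moments of the optimal payments govern the rate.

Three questions remain open. Our algorithm takes $s$ as input, and we do not know the price of adapting to it. We have not determined the universal rate for monotone hazard rate distributions. Multi-parameter buyers are also not covered.

### 1.5 Related Work

**Revenue Maximization.** Empirical versions of Myerson's auction were studied by Cole and Roughgarden (2014), Devanur, Huang and Psomas (2016), and Roughgarden and Schrijvers (2016). Guo, Huang and Zhang (2019) shade the empirical distribution before ironing it. Our algorithm belongs to this family. For one buyer, Alon et al. (2017) prove uniform convergence of empirical revenues under moment assumptions on the value. They also show that it fails when the mean is infinite, a case that Theorem 1 covers.

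**Learning Curves.** The framework is due to Bousquet et al. (2021). The rates $o(n^{-1/2})$ and $e^{-o(n)}$ appear in agnostic classification (Hanneke and Moran, 2026), and Theorem 4 is a pricing analogue of their near-exponential lower bound. Its proof is a change of measure in the style of Lai and Robbins (1985).

Koltchinskii (2006) obtains excess risk $o_P(n^{-1/2})$ for Donsker classes whose sets of near-minimizers shrink. Our last step is related to the directional differentiability of optimal values (Shapiro, 1991). Concave transformations and moment penalties are established tools for heavy tails (Catoni, 2012; Sakhi et al., 2024).

## 2 Roadmap

Section 3 defines the rates. Section 4 proves Theorem 2 and Theorem 1(1). Sections 5, 6 and 7 prove Theorem 1(2), Theorem 3 and Theorem 4. Appendix A contains the concentration inequality that we use.

## 3 Formal Definitions of Learning Rates

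We use the definitions of HKMV. A *rate* is a positive function that decreases to zero.

- A class is *universally learnable at rate $R$* if some algorithm has, for every $D$ in the class, constants $C,c>0$ with $\epsilon_n(D)\le CR(cn)$ for all $n$.
- It is *not learnable faster than $R$* if for every algorithm there are $D$ in the class and $C,c>0$ with $\epsilon_n(D)\ge CR(cn)$ infinitely often.
- It *requires arbitrarily slow rates* if it is not learnable faster than $R$, for every rate $R$.
- It has *optimal rate $o(R)$* if some algorithm has $\epsilon_n(D)=o(R(n))$ for every $D$ in the class, and for every rate $g\in o(R)$ the class is not learnable faster than $g$.

We write $\mu[f]=\int f\,d\mu$, and $\|X\|_r$ for the $L^r$ norm of a random variable. For distributions on $\mathbb R_+$, we let $d(\mu,\nu)=\sup_I|\mu(I)-\nu(I)|$, where $I$ ranges over offers.

## 4 Universal Upper Bound for Unbounded Support

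Fix $s\in(1,2]$ and put
$$\kappa=1-\tfrac1s,\qquad \lambda=n^{-\kappa},\qquad \gamma=\tfrac{1+s}2,\qquad u(p)=p-\lambda p^s.$$
Note that $\lambda\ge n^{-1/2}$ and $1<\gamma<s$. For a distribution $\mu$ on $\mathbb R_+^k$, define the penalized revenue
$$J_\mu(A)=\sum_i\mu[u(\mathrm{pay}_i)].$$
Thus $J_D(A)=\mathrm{rev}(A)-\lambda\Phi(A)$.

Let $\hat D_i$ be the empirical distribution of buyer $i$, let $\hat D=\prod_i\hat D_i$, and let $\rho_i(I)=u(p(I))\hat D_i(I)$.

> **The Algorithm of Theorem 2 (Moment-Penalized Empirical Myerson)**
>
> 1. For each buyer $i$, form the upper concave envelope of the points $(\hat D_i(I),\rho_i(I))$, over all offers $I$.
> 2. Let $\emptyset=I_{i,0}\subset I_{i,1}\subset\dots\subset I_{i,L_i}$ be offers giving the vertices of its strictly increasing part, preferring closed offers. Let $\sigma_{i,1}>\dots>\sigma_{i,L_i}>0$ be the slopes between these vertices.
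> 3. Define the score $\psi_i(v_i)=\sigma_{i,l}$ on $I_{i,l}\setminus I_{i,l-1}$, and $\psi_i(v_i)=0$ outside $I_{i,L_i}$.
> 4. **Return** the auction $\hat A$ that serves the set $S\in\mathcal F$ maximizing $\sum_{i\in S}\psi_i(v_i)$ and charges threshold prices. Ties go to the set with the smallest $\sum_{i\in S}2^i$.

The envelope is well defined. The quantity $\hat D_i(I)$ takes finitely many values, and the offers with a given positive value have a compact interval of prices.

### 4.1 Tool I: Structure of the Learned Auction

Write $\hat I_i=\hat I_i(v_{-i})$ for the offers of $\hat A$. Let $V=\max_i\max_I\rho_i(I)$, and let
$$T_i(v_{-i})=\max_{S\in\mathcal F,\ i\notin S}\ \sum_{j\in S}\psi_j(v_j)\;-\max_{S\in\mathcal F,\ i\in S}\ \sum_{j\in S\setminus\{i\}}\psi_j(v_j).$$

**Lemma 5.**

(a) *$T_i$ does not depend on the samples of buyer $i$, and $0\le T_i\le\sum_{j\ne i}v_j$. The offer $\hat I_i$ is one of the $I_{i,l}$, and it maximizes $(u(p(I))-T_i)\hat D_i(I)$ over all offers. Moreover, $0\le u(p(\hat I_i))\le p(\hat I_i)$.*

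(b) *$\hat A$ maximizes $J_{\hat D}$ over all auctions.*

(c) *For every product distribution $\mu$,*
$$|J_{\hat D}(\hat A)-J_\mu(\hat A)|\le kV\sum_jd(\hat D_j,\mu_j)+\sum_i\mu\Big[p(\hat I_i)\,\big|\hat D_i(\hat I_i)-\mu_i(\hat I_i)\big|\Big].$$

*Proof.* (a) The first claim holds by definition, and $T_i\ge0$ by downward closure. For $v_j\in I_{j,l}$, concavity gives $\sigma_{j,l}\le\rho_j(I_{j,l})/\hat D_j(I_{j,l})\le p(I_{j,l})\le v_j$. Hence $\psi_j(v_j)\le v_j$, which gives the upper bound on $T_i$.

There are finitely many score profiles. So for a small $\eta>0$, the served set is always the unique maximizer for the perturbed scores $\psi_j-\eta2^j$. Let $T_i^\eta\ge0$ be defined like $T_i$ from these scores. Then
$$\hat I_i=\{v_i:\psi_i(v_i)>T_i^\eta+\eta2^i\},\tag{2}$$
which is some $I_{i,l}$.

The served set also maximizes the unperturbed sum. Therefore $\sigma_{i,l}\ge T_i$ if $l\ge1$, and $\sigma_{i,l+1}\le T_i$ if $l<L_i$. Since $T_i\ge0$, a line of slope $T_i$ supports the envelope at the $l$-th vertex. This is the claimed maximality. The last claim holds because $\rho_i(I_{i,l})>0$ for $l\ge1$.

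(b) Offers are totally ordered by inclusion. If $I\subseteq I_{i,L_i}$, then $\int_I\psi_i\,d\hat D_i$ is the height of the envelope at $\hat D_i(I)$. Otherwise it is the maximum of the envelope. So $\rho_i(I)\le\int_I\psi_i\,d\hat D_i$, with equality for every $I_{i,l}$. Hence, for every auction $A$,
$$J_{\hat D}(A)=\sum_i\hat D[\rho_i(I_i)]\le\hat D\Big[\sum_{i\text{ wins}}\psi_i(v_i)\Big]\le\hat D\Big[\max_{S\in\mathcal F}\sum_{i\in S}\psi_i(v_i)\Big],$$
and both inequalities are equalities for $\hat A$.

(c) We have
$$J_{\hat D}(\hat A)-J_\mu(\hat A)=\sum_i(\hat D-\mu)[\rho_i(\hat I_i)]+\sum_i\mu\big[u(p(\hat I_i))\,(\hat D_i-\mu_i)(\hat I_i)\big].$$
The second sum is bounded using (a).

For the first sum, fix all coordinates except $v_j$, where $j\ne i$. As a function of the perturbed score $y$ of buyer $j$, $T_i^\eta$ has the form $\max(a,b+y)-\max(a',b'+y)$, possibly with $b'=-\infty$. Such a function is monotone. By (2), and because $\rho_i(I_{i,l})$ increases with $l$, the function $\rho_i(\hat I_i)\in[0,V]$ is monotone on every axis-parallel line. The direction may depend on the line.

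The superlevel sets of a monotone $f:\mathbb R_+\to[0,V]$ are offers or complements of offers. So $|(\hat D_j-\mu_j)[f]|\le V\,d(\hat D_j,\mu_j)$. Replacing the factors of $\hat D$ by those of $\mu$ one at a time gives the claim. ∎

### 4.2 Tool II: Concentration at the Selected Offer

**Lemma 6.** *Fix a buyer $i$, a sample size $n$ and a cost $t\ge0$. There is a random variable $Y\ge0$, with $\|Y\|_r\le C_{r,s}$ for all $r<\infty$, such that the following holds. Let $I$ be empty, or let it be a maximizer of $(u(p(I))-t)\hat D_i(I)$ with $\hat D_i(I)>0$. Write $p=p(I)$, $q=D_i(I)$, $\hat q=\hat D_i(I)$ and $w=pq^{1/s}$. Then*
$$p|\hat q-q|\le\lambda Y(1+w^\gamma),\tag{3}$$
$$p|\hat q-q|\le\lambda(Y+w^s/2),\tag{4}$$
$$\rho_i(I)\le pq+\lambda Y.\tag{5}$$
*The constants $C_{r,s}$ do not depend on $D_i$, $n$ or $t$.*

*Proof.* In this proof $C$ depends only on $s$. For an arbitrary offer, set
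$$N=n\hat q,\qquad m=1+nq,\qquad x=pn^{-1/s}.$$
Let $\tau=tn^{-1/s}$ and $a(x)=x-x^s-\tau$, so that $a(x)\le1$. Then
$$(u(p)-t)\hat q=\lambda\,a(x)N,\qquad p|\hat q-q|=\lambda\,x|N-nq|.$$

**Deviations around a fixed scale.** For a deterministic $M>0$ define
$$\Xi_M=\sup_{\text{offers}}\frac{|N-nq|}{\sqrt m\,\big(1+|\log_2(m/M)|\big)}.$$
Consider the offers with $2^jM\le m<2^{j+1}M$, for $j\in\mathbb Z$. If there are any, then $2^{j+1}M>1$. By Lemma 7 with $I'=\emptyset$, their contribution to the supremum has $L^r$ norm at most $C_r/(1+|j|)$. Summing $r$-th powers over $j$ gives $\|\Xi_M\|_r\le C_r'$ for all $r\ge2$, uniformly in $M$.

In particular, all offers satisfy $|N-m|\le\Theta m^{3/4}$, where $\Theta=C(1+\Xi_1)\ge1$. Put $\Lambda=(2\Theta)^4$. Since $m\ge\Lambda$ implies $N\ge m/2$, all offers satisfy
$$N\le\Lambda m,\qquad m\le\Lambda\max(N,1).\tag{6}$$

**Locating the maximizer.** The lemma is trivial if $p=0$, so let $I$ be a maximizer with $N\ge1$ and $x>0$. Comparison with the empty offer gives $a(x)\ge0$. Hence $\tau\le x\le1$ and $u(p)\ge0$. Put $\bar w=xm^{1/s}$, and note that $\bar w\le1+w$.

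Let $H$ be the supremum of $\max(a(x'),0)\,m'$ over all offers, where primes denote the parameters of the offer. The number $H$ is deterministic and finite. We claim that for one of the deterministic numbers $M\in\{1,\ \tau^{-s},\ H^{1/\kappa}\}$, omitting any that is zero or undefined,
$$|\log(m/M)|\le C\big(1+|\log\bar w|+\log\Lambda\big).\tag{7}$$

*Case 1: $x^{s-1}\ge1/2$.* Since $m=(\bar w/x)^s$ and $x\le1$, (7) holds with $M=1$.

*Case 2: $x\le4\tau$.* Since $x\ge\tau$, the same identity gives (7) with $M=\tau^{-s}$.

*Case 3: neither holds.* Then $a(x)\ge x/4$, so $\bar w\,m^\kappa=xm\le4H$.

If $H\le\Lambda$, then $1\le m^\kappa\le4\Lambda/\bar w$, and (7) holds with $M=1$.

Suppose $H>\Lambda$. By (6), offers with $N'=0$ contribute at most $\Lambda$ to $H$. Offers with $N'\ge1$ and $a(x')\ge0$ satisfy
$$a(x')m'\le\Lambda a(x')N'\le\Lambda a(x)N\le\Lambda^2xm,$$
by (6) and the maximality of $I$. Hence $H/\Lambda^2\le\bar w\,m^\kappa\le4H$, and (7) holds with $M=H^{1/\kappa}$.

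**Conclusion.** Let $\Xi$ be the largest $\Xi_M$ over these at most three values of $M$. Using $\sqrt m\le m^{1/s}$, (7) and $\bar w\le1+w$, we get
$$x|N-nq|\le C\,\Xi\,\bar w\,(1+|\log\bar w|+\log\Lambda)\le C\,\Xi\Lambda\,(1+w^\gamma).$$
This is (3) with $Y_0=C\Xi\Lambda$ in place of $Y$. By Young's inequality, $Y_0(1+w^\gamma)\le Y+w^s/2$ for $Y=Y_0+CY_0^{s/(s-\gamma)}$. This $Y$ satisfies (3) and (4), and all its moments are bounded. Finally,
$$\rho_i(I)\le u(p)q+p|\hat q-q|=pq-\lambda w^s+p|\hat q-q|,$$
so (4) implies (5). ∎

### 4.3 The Proof of Theorem 2

Fix $D\in\mathbb D_s$ and $B$ as in (1). From now on $C$ may depend on $D$, $B$, $k$ and $s$, but on nothing else. Probabilities and expectations refer to the sample together with an independent profile $v\sim D$. Put
$$p_i=p(\hat I_i(v_{-i})),\qquad w_i=p_i\,D_i(\hat I_i(v_{-i}))^{1/s},$$
so that $\mathbb E[\Phi(\hat A)]=\sum_i\mathbb E[w_i^s]$. This is finite, because $u(p_i)\ge0$ forces $p_i\le n^{1/s}$.

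Let $Y_i\ge0$ be the least number for which (3)–(5) hold at the offer $\hat I_i(v_{-i})$. Condition on $v$ and on the samples of the other buyers. Then $T_i$ is a constant, and the samples of buyer $i$ are still i.i.d. from $D_i$. So Lemmas 5(a) and 6 give $\|Y_i\|_r\le C_{r,s}$ for all $r$.

Selling to buyer $i$ alone is feasible, so $p(I)D_i(I)\le\mathrm{opt}$ for every offer. Thus (5) with $t=0$ gives $\|V\|_2\le C$.

**Step 1: The rate $O(\lambda)$.** For a fixed auction $A$ with $\Phi(A)\le B$, independence of the buyers gives $\mathbb E[J_{\hat D}(A)]=J_D(A)$. By Lemma 5(b) and (1),
$$\mathbb E[J_{\hat D}(\hat A)]\ge\mathrm{opt}-\lambda B.$$
Now apply Lemma 5(c) with $\mu=D$. Lemma 7 gives $\|d(\hat D_j,D_j)\|_2\le Cn^{-1/2}\le C\lambda$. Together with (4), this yields
$$\mathbb E[J_{\hat D}(\hat A)]\le\mathbb E[J_D(\hat A)]+C\lambda+\tfrac\lambda2\mathbb E[\Phi(\hat A)]=\mathbb E[\mathrm{rev}(\hat A)]+C\lambda-\tfrac\lambda2\mathbb E[\Phi(\hat A)].$$
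Since $\mathrm{rev}(\hat A)\le\mathrm{opt}$, we conclude that
$$\epsilon_n(D)\le C\lambda\qquad\text{and}\qquad\mathbb E[\Phi(\hat A)]=\sum_i\mathbb E[w_i^s]\le C.\tag{8}$$

**Step 2: High prices are rare.** We claim that
$$\pi(K):=\max_i\limsup_{n\to\infty}\Pr[p_i>K]\longrightarrow0\qquad\text{as }K\to\infty.\tag{9}$$
A non-empty $\hat I_i$ contains a sample point. So buyers with bounded support contribute nothing for large $K$.

Suppose $D_i$ has unbounded support. Fix $t>0$, and let $I^\circ=[t+1,\infty)$ and $b=D_i(I^\circ)>0$. If $\sum_{j\ne i}v_j\le t$, then $T_i\le t$, and Lemma 5(a) gives
$$\rho_i(\hat I_i)\ge(u(t+1)-t)\,\hat D_i(I^\circ).$$
The right side tends to $b$ in probability, and $\lambda Y_i\to0$ in probability. By (5), outside an event of vanishing probability, $\sum_{j\ne i}v_j\le t$ implies $p_iD_i(\hat I_i)\ge b/2$, and hence $w_i^s\ge p_i^{s-1}b/2$. Markov's inequality and (8) give
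$$\limsup_n\Pr[p_i>K]\le\Pr\Big[\sum_{j\ne i}v_j>t\Big]+\frac{2C}{bK^{s-1}}.$$
Letting $K\to\infty$ and then $t\to\infty$ proves (9).

**Step 3: Reduction to finitely many counts.** Fix $K>0$ and $\delta\in(0,1)$. For each buyer $i$, partition $\mathbb R_+$ into finitely many intervals, called cells. One cell is $Z^\infty=(K,\infty)$. Every other cell is a single point or has $D_i$-mass at most $\delta$. Almost surely, cells of mass zero contain no samples. Define
$$\bar D_i=\sum_{Z:\,D_i(Z)>0}\hat D_i(Z)\,D_i(\cdot\mid Z),\qquad\bar D=\prod_i\bar D_i,\qquad\frac{d\bar D}{dD}=1+\lambda\xi.$$
The function $\xi$ is constant on each product of cells of positive mass. We regard it as a random vector of fixed finite dimension, with maximum norm $|\xi|$. Each ratio $\hat D_i(Z)/D_i(Z)$ is bounded, and it differs from $1$ by $O(n^{-1/2})$ in every $L^r$. Hence
$$\sup_n\mathbb E|\xi|^r<\infty\quad\text{for every }r.\tag{10}$$
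This bound may depend on the partition.

*Claim. For every $\eta>0$ there are $K$ and $\delta$ such that*
$$\limsup_n\ \lambda^{-1}\,\mathbb E\big|J_{\hat D}(\hat A)-J_{\bar D}(\hat A)\big|\le\eta.\tag{11}$$

To prove the claim, let
$$\omega(\delta)=\max_i\sup\big\{|(\hat D_i-D_i)(I)-(\hat D_i-D_i)(I')|:\ |D_i(I)-D_i(I')|\le\delta\big\}.$$
By Lemma 7, $\|\omega(\delta)\|_4\le C\delta^{1/4}\lambda$ for $n\ge1/\delta$.

If an offer $I$ is a union of cells, then $\bar D_i(I)=\hat D_i(I)$. Otherwise $I$ splits one cell $Z$, which is not a single point. Then $I'\subset I\subset I''$ for two offers that are unions of cells and differ by $Z$. The number $(\bar D_i-D_i)(I)$ is a convex combination of $(\hat D_i-D_i)(I')$ and $(\hat D_i-D_i)(I'')$. Therefore $|\hat D_i(I)-\bar D_i(I)|\le\omega(D_i(Z))$.

Let $\delta'=\max\{\delta,\max_iD_i(Z^\infty)\}$. An offer of price at most $K$ does not split $Z^\infty$, so
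$$d(\hat D_i,\bar D_i)\le\omega(\delta'),\qquad\text{and}\qquad p(I)\,|\hat D_i(I)-\bar D_i(I)|\le K\omega(\delta)\ \text{ if }p(I)\le K.\tag{12}$$

It remains to treat the event $p_i>K$. It is null unless $z=D_i(Z^\infty)$ is positive. On this event $\hat I_i\subseteq Z^\infty$, so $p_iD_i(\hat I_i)\le w_iz^\kappa$ and
$$p_i\big|(\bar D_i-D_i)(\hat I_i)\big|=p_iD_i(\hat I_i)\frac{|\hat D_i(Z^\infty)-z|}{z}\le\lambda w_iY_i',\qquad Y_i'=\frac{|n\hat D_i(Z^\infty)-nz|}{(nz)^{1/s}}.$$
Once $nz\ge1$, Lemma 7 gives $\|Y_i'\|_r\le C_r$, independently of the partition. Combining this with (3),
$$\lambda^{-1}\,\mathbb E\,\bar D\Big[p_i\big|(\hat D_i-\bar D_i)(\hat I_i)\big|\mathbf 1\{p_i>K\}\Big]\le\mathbb E\Big[(1+\lambda|\xi|)(Y_i+Y_i')(1+w_i^\gamma)\mathbf 1\{p_i>K\}\Big].$$
Apply Hölder's inequality to the four factors, with exponents $r,r,s/\gamma,r$, where $3/r=1-\gamma/s$. The first norm tends to $1$ by (10), the second is bounded, and the third is bounded by (8). So the limit superior of the right side is at most $C\pi(K)^{1/r}$.

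By Lemma 5(c) with $\mu=\bar D$, together with (12) and $\|V\|_2\le C$, the left side of (11) is at most
$$C\big((\delta')^{1/4}+K\delta^{1/4}+\pi(K)^{1/r}\big).$$
Choosing $K$ large, using (9), and then $\delta$ small proves the claim.

**Step 4: From $O(\lambda)$ to $o(\lambda)$.** Fix $\eta>0$ and a partition satisfying (11). In this step, suprema range over auctions with $\Phi(A)<\infty$. For $\varepsilon>0$ define
$$F_\varepsilon(A,\xi)=D\Big[\xi\sum_i\mathrm{pay}_i\Big]-\Phi(A)-\frac{\mathrm{gap}(A)}\varepsilon,\qquad G_\varepsilon(\xi)=\sup_AF_\varepsilon(A,\xi).$$
The first term of $F_\varepsilon$ is at most $\mathrm{opt}\cdot|\xi|$ in absolute value. By (1),
$$-B-\mathrm{opt}\cdot|\xi|\le G_\varepsilon(\xi)\le\mathrm{opt}\cdot|\xi|.\tag{13}$$

The function $G_\varepsilon$ is non-decreasing in $\varepsilon$, because $\mathrm{gap}\ge0$. It is also $\mathrm{opt}$-Lipschitz in $\xi$. So it converges to a finite limit as $\varepsilon\downarrow0$, and the convergence is uniform on bounded sets of the finite-dimensional space of $\xi$. With (10) and (13), this gives
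$$\mathbb E\big[G_{2\lambda}(\xi)-G_\lambda(\xi)\big]\longrightarrow0.\tag{14}$$

Next we show that $\hat A$ nearly maximizes $F_\lambda$. Expanding the density of $\bar D$ gives
$$\Big|\frac{J_{\bar D}(A)-\mathrm{opt}}\lambda-F_\lambda(A,\xi)\Big|\le\lambda|\xi|\,\Phi(A).\tag{15}$$

Condition on the numbers of samples in all cells. Each sample of buyer $i$ then has law $\bar D_i$, and different buyers remain independent. So for a fixed auction $A$, the conditional expectation of $J_{\hat D}(A)$ is $J_{\bar D}(A)$. The counts take finitely many values, and Lemma 5(b) gives
$$\mathbb E[J_{\hat D}(\hat A)]\ge\mathbb E\big[\sup_AJ_{\bar D}(A)\big].$$
By (13), the supremum defining $G_\lambda(\xi)$ may be restricted to auctions with $\Phi(A)\le B+1+2\,\mathrm{opt}\cdot|\xi|$. Hence (15) and (10) give
$$\frac{\mathbb E[J_{\hat D}(\hat A)]-\mathrm{opt}}\lambda\ge\mathbb E[G_\lambda(\xi)]-o(1).\tag{16}$$

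Since $u\ge0$ on the payments of $\hat A$, we have $\lambda\Phi(\hat A)\le\mathrm{rev}(\hat A)\le\mathrm{opt}$. By Cauchy–Schwarz, (8) and (10),
$$\mathbb E\big[\lambda|\xi|\Phi(\hat A)\big]\le\big(\mathbb E|\xi|^2\cdot\mathrm{opt}\cdot\lambda\,\mathbb E[\Phi(\hat A)]\big)^{1/2}\longrightarrow0.$$
Applying (15) to $\hat A$, then (11), then (16), we obtain
$$\mathbb E[F_\lambda(\hat A,\xi)]\ge\mathbb E[G_\lambda(\xi)]-\eta-o(1).\tag{17}$$

Finally,
$$\frac{\mathrm{gap}(\hat A)}{2\lambda}=F_{2\lambda}(\hat A,\xi)-F_\lambda(\hat A,\xi)\le G_{2\lambda}(\xi)-F_\lambda(\hat A,\xi).$$
Taking expectations and using (14) and (17) gives $\limsup_n\epsilon_n(D)/\lambda\le2\eta$. The algorithm does not depend on the partition, and $\eta$ was arbitrary. So $\epsilon_n(D)=o(\lambda)$. ∎

### 4.4 The Proof of Theorem 1(1)

Take $k=1$ and $s=2$. Then $T_1=0$, and $\hat A$ posts a price $\hat p_n$ that maximizes $u(p)\hat D([p,\infty))$. If the offer is empty we post $0$, which has the same revenue. A distribution with an optimal price belongs to $\mathbb D_2$, so Theorem 2 gives $\epsilon_n(D)=o(n^{-1/2})$.

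For an arbitrary distribution and price $p$, inequality (5) gives
$$\mathrm{rev}(\hat p_n)\ge u(p)\hat D([p,\infty))-Y/\sqrt n.$$
Taking expectations gives the stated inequality. ∎

## 5 Universal Lower Bound for Regular Distributions

*Proof of Theorem 1(2).* Fix the algorithm and the rate $R$.

**A family of distributions.** Let $\mathcal G$ be the set of $\frac14$-Lipschitz functions $g:[0,1]\to[\frac34,1]$ with $g(1)=1$. For $g\in\mathcal G$, let $Z$ have distribution function $z/g(z)$ on $[0,1]$. Its density is $(g-zg')/g^2\ge\frac12$. Let $D_g$ be the law of $1/Z$. Then
$$\mathrm{rev}(p)=1/g(1/p)\ \text{ for }p\ge1,\qquad\mathrm{rev}(p)=p\ \text{ for }p<1.$$

Suppose $g,\tilde g\in\mathcal G$ and $g-\tilde g$ is $\ell$-Lipschitz. The two densities of $Z$ differ uniformly by $O(\ell)$, and so do the two revenue functions. The Kullback–Leibler divergence is therefore $O(\ell^2)$. By Pinsker's inequality, and since revenues are at most $4/3$, there is an absolute constant $C_0$ with
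$$\mathrm{TV}(D_g^n,D_{\tilde g}^n)\le C_0\ell\sqrt n,\qquad|\epsilon_n(D_g)-\epsilon_n(D_{\tilde g})|\le C_0\ell\sqrt n.\tag{18}$$

**Construction of the hard distribution.** We build convex piecewise linear functions $g_j\in\mathcal G$ whose sets of minimizers are nested non-degenerate intervals $W_j$. Start with $g_0\equiv1$ and $W_0=[0,1]$.

Given $W_{j-1}=[a,a+5h]$, let $b^-$ be the continuous function that vanishes outside the interior of $W_{j-1}$, equals $1$ on $[a+h,a+2h]$, and is linear on the two remaining pieces. Let $b^+$ be its reflection about the midpoint $z_0$ of $W_{j-1}$. With $c=1/(4C_0)$, put
$$g^\pm=g_{j-1}-\frac{ch}{\sqrt n}\,b^\pm.$$
Each perturbation is $(c/\sqrt n)$-Lipschitz. Choose $n=n_j$, larger than all earlier sample sizes, such that:

- Both $g^\pm$ are convex. This holds for large $n$. The only concave kinks of $-b^\pm$ inside $(0,1)$ are at endpoints of $W_{j-1}$, where the slope of $g_{j-1}$ jumps strictly upward.
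- $c/\sqrt n\le2^{-j}\min\big\{\frac14,\ \min_{l<j}R(n_l)/(C_0\sqrt{n_l})\big\}$. In particular, $g^\pm\in\mathcal G$.
- $ch/(24\sqrt n)\ge2R(n)$. This is possible because $R(n)=o(n^{-1/2})$.

We have $b^-\le5/6$ on $[z_0,1]$. So under $g^-$, every price $p\le1/z_0$ has gap at least $ch/(6\sqrt n)$. Under $g^+$, the same holds for every price $p\ge1/z_0$.

By (18), the two laws of the sample are within total variation $1/2$. So under one of them, the learner's price is on the wrong side of $1/z_0$ with probability at least $1/4$. Let $g_j$ be the corresponding function, and let $W_j$ be the interval where its bump equals $1$. Then $\epsilon_{n_j}(D_{g_j})\ge2R(n_j)$.

The functions $g_j$ converge to a convex $g\in\mathcal G$. The difference $g-g_j$ has Lipschitz constant at most $R(n_j)/(C_0\sqrt{n_j})$. By (18), $\epsilon_{n_j}(D_g)\ge R(n_j)$ for every $j$.

**Regularity and the optimal price.** The intervals $W_j$ shrink to a point $z^*\in[\frac15,\frac45]$ that minimizes $g$. So $1/z^*$ is an optimal price. A direct computation shows that the virtual value at $v=1/z$ is
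$$-\frac{g'(z)}{g(z)-zg'(z)}.$$
Away from $z^*$, the function $g$ is locally piecewise linear. The expression above is constant on each linear piece, and it drops when $z$ crosses a convex kink. It is non-negative for $z<z^*$ and non-positive for $z>z^*$. So it is non-increasing in $z$, and hence non-decreasing in $v$. ∎

## 6 Universal Lower Bound for Several Buyers

*Proof of Theorem 3.* Fix the algorithm and the rate $R$.

**Sparse distributions.** Let $P$ be supported on finitely or infinitely many integers $1=p_1<p_2<\cdots$. Write $a_l=P([p_l,\infty))$ and $r_l=p_la_l$, with both equal to zero beyond the last point. Call $P$ *sparse* if $p_{l+1}\ge4p_l$ and $r_{l+1}\le r_l/2$ for consecutive support points. For sparse $P$, the virtual values
$$\varphi(p_l)=\frac{r_l-r_{l+1}}{a_l-a_{l+1}}\in[p_l/2,\ p_l]$$
are positive and increasing. At a last support point, $\varphi(p_l)=p_l$.

If $p_l$ is the smallest support point in an offer $I$, put $\mathrm{slack}(I)=(p_l-p(I))a_l\ge0$. If $I$ contains no support point, put $\mathrm{slack}(I)=0$. Since $r_l\to0$, telescoping gives
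$$p(I)P(I)=\int_I\varphi\,dP-\mathrm{slack}(I).$$

Consider the auction that discards bids below $1$, rounds the others down to the support, and serves the highest, breaking ties by index. It has no slack and always serves the highest virtual value. So it is optimal for $P^k$, and every auction satisfies
$$\mathrm{gap}(A)=\mathbb E\Big[\max_i\varphi(v_i)-\sum_{i\text{ wins}}\varphi(v_i)\Big]+\sum_i\mathbb E[\mathrm{slack}(I_i)].\tag{19}$$
All the integrands in (19) are non-negative.

**Construction of the hard distribution.** Let $P_1$ be the point mass at $1$. Suppose $P_j$ is sparse with last point $p_j$, and $n_1,\dots,n_{j-1}$ have been chosen. Set
$$\delta_j=\min\Big\{2^{-j},\ \frac{r_j}2,\ \min_{l<j}\frac{R(n_l)}{3k^2n_l}\Big\},\qquad\alpha=\frac1{2kn},\qquad x=\lceil\delta_jn^{1/s}\rceil.$$
Take $n$ so large that $4p_j\le x\le2\delta_jn^{1/s}$ and $\alpha\le a_j/2$. Obtain $P'$ from $P_j$ by moving mass $\alpha$ from $p_j$ to $x$. Obtain $P''$ by moving it to $2x$ instead. In both cases the new point satisfies
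$$r_{j+1}\le\delta_j,\qquad p_{j+1}^sa_{j+1}\le(4\delta_j)^s,\tag{20}$$
so both distributions are sparse.

Fix any auction $A$. At the profile $(p_j,\dots,p_j)$ some buyer $i$ loses, since $k\ge2$. Let $I$ be her offer there, so $p_j\notin I$. Under both $P'$ and $P''$, the other buyers all have value $p_j$ with probability at least $\beta=(a_j/2)^{k-1}$.

- If $x\notin I$, then she also loses with value $x$. Under $P'$, the first term of (19) is at least $\beta\alpha(x-p_j)\ge\beta\alpha x/2$.
- If $x\in I$, then under $P''$ the offer $I$ has slack at least $\alpha x$. The second term of (19) is at least $\beta\alpha x$.

So the two gaps of any auction sum to at least $\beta\alpha x/2$.

With probability at least $1/2$, none of the $kn$ sampled values is the new point. Given this event, the sample has the same law under $P'$ and $P''$. Hence one of the two distributions has
$$\epsilon_n\ge\frac{\beta\alpha x}8\ge\frac{\beta\delta_j}{16k}\,n^{-(1-1/s)}.$$
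Choose $n=n_j$, larger than all earlier sample sizes, so that this is at least $2R(n_j)$. Let $P_{j+1}$ be that distribution.

**Passing to the limit.** Later stages do not change the numbers $p_l$ and $a_l$ already defined. These numbers define a sparse distribution $P$, so $P^k$ has an optimal auction. By (20), $P$ has finite $s$-th moment.

The total variation distance between $P$ and $P_{j+1}$ is $a_{j+2}\le r_{j+2}\le\delta_{j+1}$. The revenue of any one offer is at most $1$ under both, and it differs between them by at most $r_{j+2}$. So the revenue of any auction is at most $k$, and it differs by at most $k^2\delta_{j+1}$. The laws of a sample of size $n_j$ are within total variation $kn_j\delta_{j+1}$. Therefore
$$\big|\epsilon_{n_j}(P^k)-\epsilon_{n_j}(P_{j+1}^k)\big|\le3k^2n_j\delta_{j+1}\le R(n_j),$$
and $\epsilon_{n_j}(P^k)\ge R(n_j)$ for every $j$. ∎

## 7 Lower Bound for Discrete and Closed Support

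*Proof of Theorem 4.* Let $D$ be the distribution on the positive integers with $D([m,\infty))=1/(2m)$ for $m\ge2$. The price $1$ earns $1$, and every higher price earns at most $1/2$. Let $E_n$ be the event that the learner posts a price above $1$. Then $\epsilon_n(D)\ge\frac12\Pr_D[E_n]$.

For $m\ge3$, let $D^{(m)}$ output $m$ with probability $2/m$, and a draw from $D$ otherwise. Under $D^{(m)}$, the price $m$ earns at least $2$ and higher prices earn at most $1/2$. So an optimal price exists among $1,\dots,m$. Prices up to $1$ earn at most $1$, so the assumption on the algorithm gives $\Pr_{D^{(m)}}[E_n]\to1$.

We have $D(\{m\})=1/(2m(m+1))$. By convexity of the divergence,
$$\mathrm{KL}(D^{(m)}\,\|\,D)\le\theta_m:=\frac2m\log\big(2m(m+1)\big).$$
The data processing inequality, applied to the indicator of $E_n$, gives
$$\Pr_{D^{(m)}}[E_n]\cdot\log\frac1{\Pr_D[E_n]}\le n\theta_m+\log2.$$
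Hence $\limsup_n\frac1n\log(1/\epsilon_n(D))\le\theta_m$ for every $m$. Since $\theta_m\to0$, we get $\epsilon_n(D)\ge e^{-o(n)}$. ∎

## Appendix A: Concentration Inequality

Let $\Delta_M$ be the uniform distance between a distribution function and its empirical version from $M$ samples. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\Pr[\Delta_M>x]\le2e^{-2Mx^2}$ (Massart, 1990). We use the following standard local form.

**Lemma 7.** *Let $\hat\mu$ be the empirical distribution of $n$ samples from a distribution $\mu$ on $\mathbb R_+$, and let $\delta\ge1/n$. For offers $I,I'$ write $X(I,I')=|(\hat\mu-\mu)(I)-(\hat\mu-\mu)(I')|$. For every $r\ge2$ and every closed interval $W\subseteq[0,1]$ of length at most $\delta$,*
$$\Big\|\sup_{\mu(I),\,\mu(I')\in W}X(I,I')\Big\|_r\le C_r\sqrt{\delta/n}.$$
*Moreover, if $\delta\le1$, then*
$$\Big\|\sup_{|\mu(I)-\mu(I')|\le\delta}X(I,I')\Big\|_4\le C\delta^{1/4}n^{-1/2}.$$

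*Proof.* Write the samples as $Q(U_1),\dots,Q(U_n)$, where $Q$ is non-increasing and the $U_a$ are independent and uniform on $(0,1)$. For every offer $I$, the set $Q^{-1}(I)$ is an initial interval of length $\mu(I)$. So $X(I,I')$ is the discrepancy of the uniform sample on a subinterval of $W$.

Let $M$ be the number of the $U_a$ in $W$. Given $M$, these points are independent and uniform on $W$. Hence $n$ times the first supremum is at most $\big|M-n|W|\big|+2M\Delta_M$. Since $n\delta\ge1$, Bernstein's inequality gives $\|M-n|W|\|_r\le C_r\sqrt{n\delta}$. The DKW inequality gives $\mathbb E[(M\Delta_M)^r\mid M]\le C_rM^{r/2}$. This proves the first bound.

For the second, any two points of $[0,1]$ within distance $\delta$ lie together in one of $\lceil1/\delta\rceil$ intervals of length at most $2\delta$. Summing the fourth moments over these intervals gives at most $C\delta/n^2$. ∎
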